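# Sharp Complexity Bounds for Equilibrium and Fixed Point Problems with Finitely Many Almost Commuting Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The viscosity scheme of Ceng and Wong combines a commutative family of nonexpansive mappings with an equilibrium resolvent that need not commute with it. We determine how fast any method can solve such a problem when the family is finitely generated, evaluations of the generators and of the resolvent are counted, and the Hilbert space has sufficiently large dimension. Suppose that a fixed number $p\ge2$ of nonexpansive mappings commute up to an error $\eta$ and have a common fixed point within distance $D$ of the starting point. Then the best worst-case residual after $N$ evaluations is of order
$$\max\Big\{\frac DN,\ \min\Big\{\Big(\frac{\eta D^2}{N}\Big)^{1/3},\frac D{\sqrt N}\Big\}\Big\}.$$
The lower bound holds for randomized algorithms, on problems satisfying the hypotheses of Ceng and Wong. It is matched by a deterministic method that needs no asymptotic regularity. For exactly commuting mappings, randomized algorithms and the root mean square residual, we also find the dependence on $p$: the optimal rate is $D\min\{\sqrt p/N,1/\sqrt N\}$ up to absolute constants.

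**Mathematics Subject Classification.** 47H09, 47H20, 47J25, 90C60

**Keywords:** Equilibrium problem; Commuting nonexpansive mappings; Common fixed point; Oracle complexity; Lower bound; Viscosity approximation.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$. For $\Phi:C\times C\to\mathbb R$, write $EP(\Phi)$ for the set of $x\in C$ with $\Phi(x,y)\ge0$ for all $y\in C$. The usual assumptions are:

(A1) $\Phi(x,x)=0$;

(A2) $\Phi(x,y)+\Phi(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;

(A4) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

Under them, for $r>0$ and $x\in H$ exactly one point $u=S_rx\in C$ satisfies $\Phi(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The resolvent $S_r$ is nonexpansive, and its fixed point set is $EP(\Phi)$; see [7].

Let $G\subset[0,\infty)$ be unbounded and closed under addition. Let $\Gamma=\{T_s:s\in G\}$ be a semigroup of nonexpansive self-mappings of $C$, with common fixed point set $F(\Gamma)$. Ceng and Wong proved the following theorem.

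**Theorem 1.1.** See Ceng and Wong [6, Theorem 3.1]. *Assume (A1)–(A4), $F:=F(\Gamma)\cap EP(\Phi)\ne\emptyset$, and*
$$\lim_{r\in G,\,r\to\infty}\ \sup_{s\in G}\ \sup_{x\in B}\|T_sT_rx-T_rx\|=0\quad\text{for all bounded }B\subset C.\tag{UARC}$$
*Let $f:C\to C$ be a contraction, $x_0\in C$, and*
$$x_{n+1}=\alpha_nf(x_n)+\beta_nx_n+\gamma_nT_{l_n}S_{r_n}x_n,$$
*where the three weights are positive with sum one. Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$, $l_n\to\infty$, $\liminf r_n>0$ and $r_{n+1}-r_n\to0$. Then $x_n$ converges strongly to the point $z=P_Ff(z)$.*

This theorem gives no rate. It also treats together two different kinds of mappings: the members of $\Gamma$ commute with each other, while the resolvent need not commute with them. We ask how fast the problem can be solved by any method, and how the answer depends on commutativity.

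Suppose that $G$ is generated by $s_1,\dots,s_{p-1}$. Then $F$ is the common fixed point set of $T_{s_1},\dots,T_{s_{p-1}},S_1$. More generally, let $p\ge2$, $D>0$ and $\eta\in[0,\infty]$. Consider nonexpansive mappings $U_1,\dots,U_p:C\to C$ with common fixed point set $F\neq\emptyset$ such that
$$\operatorname{dist}(x_0,F)\le D,\qquad \|U_iU_jx-U_jU_ix\|\le\eta\quad\text{for all }i,j\text{ and }x\in C.\tag{1.1}$$
We measure accuracy by the residuals
$$\rho_\infty(x)=\max_j\|x-U_jx\|,\qquad \rho_2(x)=\Big(\frac1p\sum_j\|x-U_jx\|^2\Big)^{1/2}.$$

An *algorithm* knows $C,x_0,p,D,\eta$. It repeatedly chooses an index $j$ and a point $x\in C$ and receives $U_jx$. After at most $N$ such evaluations it returns a point $\hat x\in C$. Its choices may be arbitrary measurable functions of the earlier answers and of a random seed. Thus an evaluation of $T_s$ is charged according to the number of generators composed to form it.

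For one mapping the answer is known.

**Theorem 1.2.** See Lieder [10]. *If $U:H\to H$ is nonexpansive, $Uq=q$ and $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Ux_n$, then $\|x_n-Ux_n\|\le2\|x_0-q\|/(n+1)$.*

The order $1/n$ was obtained earlier by Sabach and Shtern [13], and Park and Ryu [12] proved a matching lower bound. For two mappings, Leuştean and Pinto [9] obtained the order $n^{-1/2}$ for the individual residuals. Barros et al. [2] give rates under additional error bounds. The finite-sum method of Cai, Alacaoglu and Diakonikolas [4] controls the residual of the average of the mappings. For two commuting mappings, Shimizu and Takahashi [14] proved strong convergence using double Cesàro means. We are not aware of an earlier general rate of smaller order than $N^{-1/2}$ in the commuting nonlinear case.

Applying Theorem 1.2 to the average or the composition does not give such a rate. For the plane rotations by $\pm\vartheta$, with $\vartheta=N^{-1/2}$, these two mappings are $(\cos\vartheta)I$ and $I$. Starting from a unit vector $x_0$, convex combinations and $N$ applications of them produce only points $\lambda x_0$ with $\lambda\ge\cos^N\vartheta\ge\frac12$. At such points $\rho_\infty\ge1/(3\sqrt N)$.

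In this paper we show that, for fixed $p$ and in sufficiently large dimension, the optimal rate is
$$\mathcal E=\max\Big\{\frac DN,\ \min\Big\{\Big(\frac{\eta D^2}N\Big)^{1/3},\frac D{\sqrt N}\Big\}\Big\}=\begin{cases}D/N,&\eta\le D/N^2,\\ (\eta D^2/N)^{1/3},&D/N^2\le\eta\le D/\sqrt N,\\ D/\sqrt N,&\eta\ge D/\sqrt N.\end{cases}\tag{1.2}$$
So a fixed number of commuting nonlinear mappings is no harder, up to a constant, than a single mapping. This advantage survives exactly when $\eta=O(D/N^2)$, and one equilibrium resolvent can destroy it even under (UARC). We claim no novelty for the two extreme lower bounds taken alone. The contribution is the whole curve (1.2), including the rate $D/N$ for commuting mappings.

For $\eta=0$, randomized algorithms and the residual $\rho_2$, we also determine the dependence on $p$. Finally, we obtain a viscosity scheme that converges strongly without (UARC) and attains (1.2) for fixed $p$.

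## 2. Preliminaries

A *word of length $a$* is a composition of $a$ of the mappings $U_j$. We use the identity
$$\big\|\tfrac12(x+y)\big\|^2=\tfrac12\|x\|^2+\tfrac12\|y\|^2-\tfrac14\|x-y\|^2.\tag{2.1}$$
For a word $V$ and $q\in F$ it gives
$$\big\|\tfrac12(x+Vx)-q\big\|^2\le\|x-q\|^2-\tfrac14\|Vx-x\|^2.\tag{2.2}$$
We also need the following telescoping identity, valid for any sequence $\{v_a\}$ and $0\le k\le m$:
$$\sum_{a=0}^{m-1}(v_{a+k}-v_a)=\sum_{a=0}^{k-1}(v_{a+m}-v_a).\tag{2.3}$$

For a random point $Z$ with finitely many values, put $\sigma(Z)^2=\mathbb E\|Z-\mathbb EZ\|^2$. Then $\sigma$ is a seminorm, and
$$\mathbb E\|x-Z\|^2=\|x-\mathbb EZ\|^2+\sigma(Z)^2.$$
In particular, $|\sigma(Z)-\sigma(Z')|\le\max\|Z-Z'\|$.

The case $x=\mathbb EZ$ of the first lemma is Zarantonello's inequality [18].

**Lemma 2.1.** *If $V:C\to C$ is nonexpansive, $x\in C$ and $Z$ takes finitely many values in $C$, then*
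$$\|Vx-\mathbb EVZ\|^2\le\|x-\mathbb EZ\|^2+\sigma(Z)^2-\sigma(VZ)^2.$$
*In particular, $\sigma(VZ)\le\sigma(Z)$.*

**Proof.** Expand both sides of $\mathbb E\|Vx-VZ\|^2\le\mathbb E\|x-Z\|^2$. For the last claim take $x=\mathbb EZ$. □

**Lemma 2.2.** *Under (1.1), words $V,W$ of lengths $a,b$ satisfy $\|VWx-WVx\|\le ab\eta$.*

**Proof.** One passes from $VW$ to $WV$ by $ab$ exchanges of adjacent letters. Each exchange changes the value by at most $\eta$, because the letters applied afterwards are nonexpansive. □

**Lemma 2.3.** Efron–Stein inequality. See [15]. *Let $Z\in H$ be a function of finitely many independent finitely valued random variables. Let $Z^{(i)}$ result from replacing the $i$th variable by an independent copy. Then $\sigma(Z)^2\le\frac12\sum_i\mathbb E\|Z-Z^{(i)}\|^2$.*

The vector form follows from the scalar form by summing over coordinates.

**Lemma 2.4.** Demiclosedness. See [8]. *If $U:C\to C$ is nonexpansive, $y_n\rightharpoonup y$ and $y_n-Uy_n\to0$, then $Uy=y$.*

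**Lemma 2.5.** See [17]. *Let $a_n\ge0$ and $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n$, where $\lambda_n\in(0,1)$, $\sum\lambda_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

Both lower bounds use a chain that reveals one direction per evaluation. Such arguments go back to Nemirovski and Yudin [11]. The use of thresholds and random directions follows Woodworth and Srebro [16], and the truncation of large queries is in the spirit of Carmon et al. [5].

Fix an integer $M\ge1$, $R>0$, $\delta\in(0,1)$ and an integer $\nu\ge M+4M^5/\delta$. Let $H_0$ be a Hilbert space containing $\mathbb R^\nu$. Let $P$ be the metric projection of $H_0$ onto the ball of $\mathbb R^\nu$ with center $0$ and radius $R$. Put
$$a=\frac R{\sqrt M},\qquad\kappa=\frac a{2M},\qquad\theta(t)=\min\{a,\max\{t-\kappa,0\}\}.$$
For orthonormal $e_1,\dots,e_M\in\mathbb R^\nu$, write $t_i(w)=\langle Pw,e_i\rangle$ and define
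$$Qw=ae_1+\sum_{i=1}^{M-1}\theta(t_i(w))e_{i+1},\qquad\psi(w)=\theta(t_M(w)),\qquad w^*=\sum_{i=1}^M(a-(i-1)\kappa)e_i.$$

**Lemma 2.6.** *The following hold:*

(1) $\|Qw-Qw'\|^2+|\psi(w)-\psi(w')|^2\le\|w-w'\|^2$;

(2) *$\|w^*\|\le R$, $\psi(w^*)=a/2$, and $Q^Mw=w^*=Qw^*$ for all $w$;*

(3) *if $\psi(w)=0$, then $\|w-Qw\|\ge R/(2M)$;*

(4) *let the frame $(e_i)$ be uniformly random. For any algorithm querying $w\mapsto(Qw,\psi(w))$, the probability that it stops after fewer than $M$ queries and returns $w$ with $\psi(w)\ne0$ is at most $\delta$.*

**Proof.** Assertion (1) follows from Bessel's inequality, since $P$ and $\theta$ are nonexpansive.

We have $\|Qw\|\le a\sqrt M=R$, so $PQ=Q$. By induction, the first $k$ coordinates of $Q^kw$ are those of $w^*$. Also $\psi(w^*)=a-M\kappa=a/2$. This gives (2).

For (3), put $v_i=\langle Pw-Qw,e_i\rangle$ and $w_i^*=\langle w^*,e_i\rangle$. Then
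$$|t_1(w)-w_1^*|=|v_1|,\qquad |t_{i+1}(w)-w^*_{i+1}|\le|v_{i+1}|+|t_i(w)-w_i^*|.$$
If $\psi(w)=0$, then $t_M(w)\le\kappa=w_M^*-a/2$. Hence
$$a/2\le\sum_i|v_i|\le\sqrt M\,\|Pw-PQw\|\le\sqrt M\,\|w-Qw\|.$$

For (4), by truncating or padding the run we may assume that there are exactly $M-1$ queries $w_1,\dots,w_{M-1}$. Call the output $w_M$. Consider a fictitious run in which the $k$th answer is
$$\Big(ae_1+\sum_{i<k}\theta(t_i(w_k))e_{i+1},\ 0\Big).$$
In that run, $w_k$ depends only on the seed and on $e_1,\dots,e_{k-1}$. Given these, each $e_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension $\nu-k+1$. By Chebyshev's inequality,
$$\mathbb P\big(t_i(w_k)>\kappa\big)\le\frac{R^2}{(\nu-M)\kappa^2}=\frac{4M^3}{\nu-M}\le\frac\delta{M^2}.$$
So with probability at least $1-\delta$ we have $t_i(w_k)\le\kappa$ whenever $k\le i\le M$. On this event every fictitious answer is the true one, the two runs coincide, and $\psi(w_M)=0$. □

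## 3. Lower Bound Theorems

In the first example, the semigroup and the resolvent pull one scalar coordinate towards two targets. The targets agree at the solution, but they stay apart until the end of the chain is found. Weakening the pull by a factor $\tau$ allows the targets to be $\tau^{-1/2}$ times farther apart. The residual then scales as $\tau^{1/2}$ and the commutator as $\tau^{3/2}$, which produces the exponent $1/3$.

**Theorem 3.1.** *Let $p\ge2$, $N\ge1$, $D>0$, $\eta\in[0,\infty]$ and $\delta\in(0,1)$. Let $C=H$ and $x_0=0$, where $\dim H$ is infinite or sufficiently large in terms of $N$ and $\delta$. There is a bifunction $\Phi$ satisfying (A1)–(A4) with the following property. For every randomized algorithm using at most $N$ evaluations, there is a nonexpansive $T:H\to H$ such that*

(i) *the semigroup $\{T^n\}$ satisfies (UARC);*

(ii) *the mappings $U_1=\dots=U_{p-1}=T$ and $U_p=S_1$ satisfy (1.1);*

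(iii) *$\rho_\infty(\hat x)\ge\mathcal E/8$ with probability at least $1-\delta$.*

*This remains true if the algorithm knows $\Phi$ and may evaluate every $S_r$ free of charge.*

**Proof.** Write $H=\mathbb R\oplus H_0$ and use Lemma 2.6 with $M=N+1$ and $R=D$. Suppose first that $\eta>0$. Put
$$\tau=\min\Big\{\frac12,\Big(\frac{\eta\sqrt M}D\Big)^{2/3}\Big\},\qquad\Delta=\frac a{2\sqrt\tau},\qquad\varphi(w)=\Delta-\frac{\psi(w)}{\sqrt\tau}.$$
Let $\chi$ be the projection of $\mathbb R$ onto $[-\Delta,\Delta]$. Define
$$T(h,w)=\big(h-\tau\chi(h-\varphi(w)),\ Qw\big),$$
$$\Phi\big((h,w),(h',w')\big)=\tau\chi\Big(\frac h{1-\tau}\Big)(h'-h).$$
The bifunction does not depend on the frame. We divide the argument into five steps.

**Step 1.** *$\Phi$ satisfies (A1)–(A4), and $S_1(h,w)=(h-\tau\chi(h),w)$.* The first claim holds because $\chi$ is continuous and nondecreasing. The resolvent leaves $w$ unchanged, and its first coordinate $u$ solves
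$$u+\tau\chi\big(u/(1-\tau)\big)=h.$$
Checking the cases $|h|\le\Delta$ and $|h|>\Delta$ shows that $u=h-\tau\chi(h)$.

**Step 2.** *$T$ is nonexpansive.* The function $\chi$ is nondecreasing and nonexpansive. Hence the first coordinates of $T(h,w)$ and $T(h',w')$ differ by
$$(1-\lambda)(h-h')+\lambda(\varphi(w)-\varphi(w'))$$
for some $\lambda\in[0,\tau]$. By convexity, the square of this number is at most
$$|h-h'|^2+\tau|\varphi(w)-\varphi(w')|^2=|h-h'|^2+|\psi(w)-\psi(w')|^2.$$
Add $\|Qw-Qw'\|^2$ and apply Lemma 2.6(1).

**Step 3.** *The point $q=(0,w^*)$ lies in $F$, $\|q\|\le D$, and (UARC) holds.* The first two claims follow from Lemma 2.6(2), which gives $\varphi(w^*)=0$. After $M$ iterations of $T$, the second coordinate equals $w^*$ and the first has moved by at most $M\tau\Delta$. From then on the first coordinate evolves by $h\mapsto h-\tau\chi(h)$. Thus $T^n\to q$ uniformly on bounded sets, which implies (UARC).

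**Step 4.** *$\|S_1Tx-TS_1x\|\le\eta$ for all $x$.* Let $x=(h,w)$. Both second coordinates equal $Qw$. Put
$$h_T=h-\tau\chi(h-\varphi(w)),\qquad h_S=h-\tau\chi(h).$$
The first coordinates differ by
$$\tau\big[\chi(h)-\chi(h_T)\big]+\tau\big[\chi(h_S-\varphi(w))-\chi(h-\varphi(w))\big].$$
Both $h_T$ and $h_S$ lie within $\tau\Delta$ of $h$. So the absolute value of the difference is at most $2\tau^2\Delta=D\tau^{3/2}/\sqrt M\le\eta$.

**Step 5.** *Assertion (iii) holds for some frame.* One query to $(Q,\psi)$ simulates one evaluation of $T$. By Lemma 2.6(4) and Fubini's theorem, there is a frame for which the output $\hat x=(h,w)$ satisfies $\psi(w)=0$ with probability at least $1-\delta$. On this event $\varphi(w)=\Delta$, and so
$$\rho_\infty(\hat x)\ge\tau\max\{|\chi(h)|,|\chi(h-\Delta)|\}\ge\frac{\tau\Delta}2=\frac14\min\Big\{\frac D{\sqrt{2M}},\Big(\frac{\eta D^2}M\Big)^{1/3}\Big\}.$$
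Lemma 2.6(3) also gives $\rho_\infty(\hat x)\ge D/(2M)$. Since $M\le2N$, (iii) follows.

If $\eta=0$, take $\Phi=0$ and $T(h,w)=(h,Qw)$. Then $S_1=I$, and $T^n=T^M$ for $n\ge M$. As in Step 5, for some frame we have $\rho_\infty(\hat x)\ge D/(2M)\ge\mathcal E/8$ with probability at least $1-\delta$. □

The second bound shows that the number of generators matters even when they commute exactly.

**Theorem 3.2.** *Let $p\ge2$, $N\ge1$, $D>0$ and $\delta\in(0,1)$. Let $C=H$ and $x_0=0$, where $\dim H$ is infinite or sufficiently large. For every randomized algorithm using at most $N$ evaluations, there are nonexpansive $U_1,\dots,U_p$ satisfying (1.1) with $\eta=0$ such that, with probability at least $1-\delta$,*
$$\rho_2(\hat x)\ge\frac D{12}\min\Big\{\frac{\sqrt p}N,\frac1{\sqrt N}\Big\}.$$

**Proof.** Put
$$p_0=\min\{p,N\},\qquad R=D/\sqrt{p_0},\qquad M=\lfloor2N/p_0\rfloor+1\le3N/p_0.$$
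Split $H$ into $p_0$ orthogonal blocks. Place an independent random chain in each block, with $\delta/p_0$ in place of $\delta$. Let $V_i$ act by the chain map $Q$ on block $i$ and by the identity on the other blocks. These mappings are nonexpansive, commute, and have a common fixed point of norm at most $D$. List them cyclically as $U_1,\dots,U_p$. Each occurs at least $\lfloor p/p_0\rfloor\ge p/(2p_0)$ times.

Apply Lemma 2.6(4) to each block, treating the other frames as part of the seed. With probability at least $1-\delta$, the function $\psi$ vanishes at the output in every block whose mapping was evaluated fewer than $M$ times. More than $p_0/2$ blocks are of this kind.

By Lemma 2.6(3), at least $p/4$ indices $j$ then satisfy $\|\hat x-U_j\hat x\|\ge R/(2M)$. Hence
$$\rho_2(\hat x)\ge\frac R{4M}\ge\frac{\sqrt{p_0}\,D}{12N}.$$
Fubini's theorem allows us to fix the frames. □

## 4. Optimal Rate Theorems

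We now show that both lower bounds are sharp. The starting point is a principle from the nonlinear ergodic theory of Baillon [1] and Bruck [3]: far along an orbit, nonexpansive mappings act almost affinely on averages of orbit points.

We use this principle at the time scales $n,n/2,\dots,1$ in turn. At each scale the nonlinear error is a small fraction of the displacement at that scale. Finer scales are cheaper, so these fractions can be made summable at a total cost proportional to $n$.

**Theorem 4.1.** *There is an absolute constant $K\ge1$ with the following property. Under (1.1), and for $0<\varepsilon\le D$, a deterministic algorithm finds $y\in C$ with $\rho_\infty(y)\le\varepsilon$ using at most*
$$Kp^5\Big(\frac D\varepsilon+\frac{\min\{\eta,\varepsilon\}D^2}{\varepsilon^3}\Big)\tag{4.1}$$
*evaluations. Moreover, $\|y-q\|\le\|x_0-q\|$ for every $q\in F$.*

**Proof.** The algorithm only applies the mappings $U_j$ and forms convex combinations, which gives the last assertion. Put
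$$\omega_m(x)=\max\{\|U_j^kx-x\|:1\le j\le p,\ 0\le k\le m\},$$
so that $\omega_1=\rho_\infty$.

**Step 1.** *Let $m,b$ be positive integers and $L>0$, with $\omega_m(x)\le L$ and $e:=pm^2\eta\le L/b^3$. Fix an index $i$. With at most $2pmb^2$ evaluations one can find $y$ such that, for all $j$ and $0\le k\le m$,*
$$\|U_j^ky-y\|\le\|U_j^kx-x\|+\frac{4L}b,\qquad\|U_i^ky-y\|\le\frac km\|U_i^mx-x\|+\frac{4L}b.\tag{4.2}$$

Let $W=U_1^m\cdots U_p^m$. For $u\in C$ put $Z(u)=U_i^au$, where $a$ is uniform on $\{0,\dots,m-1\}$, and write $\sigma_u=\sigma(Z(u))$. Both $\sigma_u$ and $\mathbb EZ(u)$ can be computed with $m-1$ evaluations.

Let $t\ge0$ be the first integer such that
$$\sigma_{W^tx}-\sigma_{W^{t+1}x}\le L/b^2.$$
Since $0\le\sigma_x\le L$, we have $t<b^2$. Set $u=W^tx$ and $y=\mathbb EZ(u)$. The choice of $t$ gives $\sigma_u\le L$. The cost is at most $(t+1)pm+(t+2)m\le2pmb^2$.

Fix $V=U_j^k$ with $k\le m$. Lemma 2.2 gives $\|VWv-Wv\|\le\|Vv-v\|+e$ for all $v\in C$. Therefore
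$$\|Vu-u\|\le\|Vx-x\|+te.\tag{4.3}$$
Let $W'$ be the word $W$ with $k$ letters $U_j$ deleted. Again by Lemma 2.2,
$$\|W'VZ(u)-WZ(u)\|\le e,\qquad\|WZ(u)-Z(Wu)\|\le e.$$
Consequently,
$$\sigma_u\ge\sigma(VZ(u))\ge\sigma(W'VZ(u))\ge\sigma_{Wu}-2e\ge\sigma_u-3L/b^2.$$
Lemma 2.1 now yields
$$\|Vy-\mathbb EVZ(u)\|^2\le\sigma_u^2-\sigma(VZ(u))^2\le6L^2/b^2.\tag{4.4}$$

Next, $\|VU_i^au-U_i^au\|\le\|Vu-u\|+e$. Using (4.3) and $(t+1)e\le L/b$, we get
$$\|\mathbb EVZ(u)-y\|\le\|Vx-x\|+L/b.$$
If $j=i$, we may instead use (2.3), and then (4.3) for the word $U_i^m$:
$$\|\mathbb EVZ(u)-y\|\le\frac km\|U_i^mu-u\|\le\frac km\|U_i^mx-x\|+L/b.$$
Together with (4.4) and $\sqrt6+1<4$, these estimates prove (4.2).

**Step 2.** *Let $m$ be even, $v>0$, $\omega_m(x)\le mv$, $b\ge8p$ and $pm\eta\le2v/b^3$. With at most $2p^2mb^2$ evaluations one can find $y$ such that*
$$\omega_{m/2}(y)\le\frac m2\Big(1+\frac{16p}b\Big)v.$$

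Apply Step 1 successively for $i=1,\dots,p$, with $L=2mv$. Each application increases every displacement in $\omega_m$ by at most $8mv/b\le mv/p$. So the hypothesis $\omega_m\le L$ persists.

For $k\le m/2$, use the second inequality of (4.2) at the $i$th application and the first inequality at all the others. The final point $y$ satisfies
$$\|U_i^ky-y\|\le\frac{mv}2+\frac{8pmv}b,$$
as required.

**Step 3.** *Put $K_0=\sum_{s\ge1}2^{1-s}(32s(s+1))^3$. Let $n\ge2$ be a power of two with $n\eta\le\varepsilon/(K_0p^4)$, and let $\omega_n(x)\le n\varepsilon/2$. With at most $2K_0p^4n$ evaluations one can find $y$ such that $\rho_\infty(y)\le\varepsilon$.*

For $s=1,\dots,\log_2n$, apply Step 2 with $m=2^{1-s}n$, $b=32ps(s+1)$ and $v=v_{s-1}$, where
$$v_0=\frac\varepsilon2,\qquad v_s=\Big(1+\frac1{2s(s+1)}\Big)v_{s-1}.$$
We have $\varepsilon/2\le v_s\le\frac\varepsilon2\exp(\frac12)<\varepsilon$. Each application is permitted, because
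$$pm\eta b^3\le K_0p^4n\eta\le\varepsilon\le2v.$$
The last one gives $\omega_1(y)\le\varepsilon$. The costs sum to at most $2K_0p^4n$.

**Step 4.** *For any $n\ge1$, a point $x$ with $\omega_n(x)\le n\varepsilon/2$ can be found with at most $pn+16pD^2/(n\varepsilon^2)$ evaluations.*

Start from $x=x_0$ and compute $\omega_n(x)$, at cost $pn$. If some $V=U_j^k$ with $k\le n$ satisfies $\|Vx-x\|>n\varepsilon/2$, replace $x$ by $(x+Vx)/2$ and repeat. By (2.2), there are at most $16D^2/(n\varepsilon)^2$ replacements.

**Step 5.** *The bound (4.1) holds.* Let $n$ be the largest power of two not exceeding
$$\max\Big\{1,\ \min\Big\{\frac D\varepsilon,\frac\varepsilon{K_0p^4\eta}\Big\}\Big\},$$
with the conventions $1/0=\infty$ and $1/\infty=0$. Run Step 4. If $n=1$, its output is the required point. If $n\ge2$, continue with Step 3. Since
$$n\le\frac D\varepsilon,\qquad\frac1n\le\frac{2\varepsilon}D+2K_0p^4\min\Big\{1,\frac\eta\varepsilon\Big\},$$
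the total cost has the form (4.1). □

The preceding proof adds the errors caused by the individual mappings, which costs powers of $p$. When $\eta=0$, randomization allows us to add their squares instead.

**Theorem 4.2.** *There is an absolute constant $K'$ such that, under (1.1) with $\eta=0$, a randomized algorithm using at most $N$ evaluations achieves*
$$\big(\mathbb E\rho_2(\hat x)^2\big)^{1/2}\le K'D\min\Big\{\frac{\sqrt p}N,\frac1{\sqrt N}\Big\}.$$

**Proof.** For a random point $X$, define
$$d_k(X)=\Big(\frac1p\sum_j\mathbb E\|U_j^kX-X\|^2\Big)^{1/2},\qquad\mu_m(X)=\frac2{m(m+1)}\sum_{k=0}^md_k(X).$$
Thus $\mu_1(X)^2=\mathbb E\rho_2(X)^2$. Nonexpansiveness and Minkowski's inequality give $d_k\le d_a+d_{|k-a|}$. Averaging over $0\le a\le m$, we obtain
$$d_m\le m\mu_m,\qquad d_k\le\tfrac32m\mu_m\quad(0\le k\le m).\tag{4.5}$$
A *random word of scale $m$* is $U_j^k$, where $j$ and $k$ are independent and uniform on $\{1,\dots,p\}$ and $\{0,\dots,m\}$.

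Given $X$ and positive integers $m,b$, put $J=pb^2$ and $B=pb^4$. A *stage* consists of the following operations. All its random choices are independent of each other and of $X$.

(a) Draw $s$ uniformly from $\{0,\dots,B-1\}$. Apply $s$ random words of scale $m$ to $X$, and call the result $X'$.

(b) Put $Y_0=U_1^{a_1}\cdots U_p^{a_p}X'$, where each $a_j$ is uniform on $\{0,\dots,2m-1\}$.

(c) Put $Y_{t+1}=\frac12(Y_t+g_tY_t)$, where the $g_t$ are random words of scale $m$. Return $Y=Y_t$, with $t$ uniform on $\{0,\dots,J-1\}$.

A stage costs at most $(B+2p+J)m\le4pmb^4$ evaluations. Write $\mu=\mu_{2m}(X)$. Steps 1–3 prove that
$$\mu_m(Y)\le(1+16/b)\,\mu.\tag{4.6}$$

For the analysis only, let $a_j'$ be independent copies of the $a_j$, and let $\zeta_0,\zeta_1,\dots$ be independent fair bits. Let $\mathbb E'$ denote expectation over these auxiliary variables alone. Define
$$Z_t(x)=g_{t-1}^{\zeta_{t-1}}\cdots g_0^{\zeta_0}U_1^{a_1'}\cdots U_p^{a_p'}x,\qquad v_t(x)=\mathbb E'\|Z_t(x)-\mathbb E'Z_t(x)\|^2.$$
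Commutativity gives $Z_t(gx)=gZ_t(x)$ for every word $g$. Hence $v_t(gx)\le v_t(x)$ by Lemma 2.1.

**Step 1.** *For $t<J$,*
$$\mathbb Ev_0(X')\le9pm^2\mu^2,\qquad\mathbb E\big[v_t(X')-v_t(g_tX')\big]\le12m^2\mu^2/b^2.\tag{4.7}$$

By commutativity, any one factor of $Z_t(x)$ may be applied first. Changing $a_j'$ from $a$ to $\tilde a$ therefore moves $Z_t(x)$ by at most $\|U_j^ax-U_j^{\tilde a}x\|$. Likewise, changing $\zeta_i$ moves it by at most $\|g_ix-x\|$. Lemma 2.3 gives
$$v_t(x)\le\sum_j\mathbb E'\|U_j^{a_j'}x-x\|^2+\frac14\sum_{i<t}\|g_ix-x\|^2.$$
By (4.5), $d_k(X)\le3m\mu$ for $k\le2m$. Hence
$$\mathbb Ev_t(X)\le9(p+t/4)m^2\mu^2\le12Jm^2\mu^2.$$
The case $t=0$, together with $v_0(X')\le v_0(X)$, proves the first estimate in (4.7).

For the second, condition on $X,g_0,\dots,g_{t-1}$, which fixes the function $v_t$. The word $g_t$ has the same law as one more word in operation (a). The average over $s$ therefore telescopes, and the expectation in question is at most $\mathbb Ev_t(X)/B$.

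**Step 2.** *Put*
$$c_t=\mathbb E'Z_t(X'),\qquad c_t^+=\mathbb E'g_tZ_t(X'),\qquad \xi_t=(g_tY_t-Y_t)-(c_t^+-c_t).$$
*Then*
$$\frac1J\sum_{t<J}\mathbb E\|\xi_t\|^2\le60m^2\mu^2/b^2.\tag{4.8}$$

Lemma 2.1, applied with respect to $\mathbb E'$, gives
$$\|g_tY_t-c_t^+\|^2\le\|Y_t-c_t\|^2+v_t(X')-v_t(g_tX').$$
Since $c_{t+1}=\frac12(c_t+c_t^+)$, identity (2.1) yields
$$\|Y_{t+1}-c_{t+1}\|^2\le\|Y_t-c_t\|^2+\tfrac12\big[v_t(X')-v_t(g_tX')\big]-\tfrac14\|\xi_t\|^2.$$
Also $\mathbb E\|Y_0-c_0\|^2=\mathbb Ev_0(X')$. Summing over $t$ and using (4.7), we obtain
$$\frac14\sum_{t<J}\mathbb E\|\xi_t\|^2\le\Big(9p+\frac{6J}{b^2}\Big)m^2\mu^2=\frac{15Jm^2\mu^2}{b^2}.$$

**Step 3.** *Inequality (4.6) holds.* Suppose that $g_t=U_j^k$. We can write $Z_t(X')=VU_j^{a_j'}X$, where the word $V$ does not depend on $a_j'$. Averaging first over $a_j'$ and using (2.3), we find
$$\|c_t^+-c_t\|\le\frac k{2m}\|U_j^{2m}X-X\|.$$
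For fixed $k$, the root mean square of the right side over $j$ and $X$ is at most $k\mu$, by (4.5).

Let $\epsilon_k^2$ be the left side of (4.8), with each expectation conditioned on the exponent of $g_t$ being $k$. Since $g_t$ is independent of $Y_t$, Minkowski's inequality gives
$$d_k(Y)\le k\mu+\epsilon_k.$$
By (4.8), the average of $\epsilon_k$ over $0\le k\le m$ is at most $8m\mu/b$. Substitution in the definition of $\mu_m(Y)$ proves (4.6).

**Step 4.** *Choice of parameters.* Put $b_i=32i(i+1)$ and $K_1=4\sum_{i\ge1}2^{-i}b_i^4$. Let $n$ be the largest power of two not exceeding $\max\{1,N/(2K_1p)\}$.

Starting at $x_0$, first run operation (c) alone, with words of scale $n$ and with $J_0=\lfloor N/(2n)\rfloor+1$ in place of $J$. This costs at most $N/2$ evaluations. By (2.2), its output $X$ satisfies
$$\frac1{n+1}\sum_{k=0}^nd_k(X)^2\le\frac{4D^2}{J_0},\qquad\text{and so}\qquad\mu_n(X)\le\frac{4\sqrt2\,D}{\sqrt{nN}}.$$
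Then run the stages with $m=n/2^i$ and $b=b_i$, for $i=1,\dots,\log_2n$. There are none if $n=1$, and otherwise they cost at most $K_1pn\le N/2$. Since $\prod_i(1+16/b_i)<2$, inequality (4.6) gives
$$\mu_1(\hat x)\le\frac{8\sqrt2\,D}{\sqrt{nN}}.$$
Finally, $n\ge\max\{1,N/(4K_1p)\}$, which completes the proof. □

**Remark 4.1.** When the $U_j$ generate $\Gamma$, every step of this algorithm has the form
$$x\mapsto\beta x+(1-\beta)T_lx,\qquad\beta\in\{0,\tfrac12\},$$
with the convention $T_0=I$. The choices of words do not depend on the answers received. Their scale decreases, whereas Theorem 1.1 requires $l_n\to\infty$.

We finish with two consequences.

**Corollary 4.1.** *Let $C=H$ be infinite dimensional. Among algorithms using at most $N$ evaluations, the optimal worst-case value of $(\mathbb E\rho_\infty(\hat x)^2)^{1/2}$ over problems (1.1) lies between $\mathcal E/8$ and $4Kp^5\mathcal E$. For $\eta=0$, the corresponding value for $\rho_2$ lies between $1/12$ and $K'$ times $D\min\{\sqrt p/N,1/\sqrt N\}$.*

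**Proof.** For the lower bounds, translate $x_0$ to $0$ and let $\delta\to0$ in Theorems 3.1 and 3.2.

For the first upper bound, put $\varepsilon=2Kp^5\mathcal E$. If $\varepsilon\le D$, each of the two terms of (4.1) contributes at most $N/2$, so Theorem 4.1 applies. Otherwise, $\rho_\infty(x_0)\le2D<2\varepsilon$. The second upper bound is Theorem 4.2. □

**Corollary 4.2.** *Let $G$ be generated by $s_1,\dots,s_{p-1}$, and let $\Phi$ satisfy (A1)–(A4). Suppose that $T_{s_1},\dots,T_{s_{p-1}},S_1$ commute up to $\eta\in[0,\infty]$ in the sense of (1.1). Let $f:C\to C$ be a contraction with constant $\alpha$, and suppose that*
$$\max\Big\{\|x_0-q\|,\frac{\|f(q)-q\|}{1-\alpha}\Big\}\le D$$
*for some $q\in F=F(\Gamma)\cap EP(\Phi)$. Let $y_n$ be the output of the algorithm of Theorem 4.1, started at $x_n$ with accuracy $\varepsilon_n=2^{-n}D$. Put*
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,$$
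*where $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $x_n$ and $y_n$ converge strongly to $z=P_Ff(z)$, and $\rho_\infty(y_n)\le\varepsilon_n$. The total number of evaluations of generators and resolvent needed to reach $y_n$ is at most twice (4.1) with $\varepsilon=\varepsilon_n$.*

**Proof.** If $\|x_n-q\|\le D$, then Theorem 4.1 applies at $x_n$, and both $y_n$ and $f(x_n)$ lie within $D$ of $q$. By induction this holds for all $n$. The count follows because (4.1) at least doubles when $\varepsilon$ is halved.

By Lemma 2.4, every weak cluster point of $\{y_n\}$ lies in $F$. Since $x_{n+1}-y_n\to0$ and $z=P_Ff(z)$, we get
$$\limsup_{n\to\infty}\langle f(z)-z,x_{n+1}-z\rangle\le0.$$
Use $\|y_n-z\|\le\|x_n-z\|$ and the inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$, with $v=\alpha_n(f(z)-z)$. This gives
$$\|x_{n+1}-z\|^2\le(1-(1-\alpha)\alpha_n)\|x_n-z\|^2+2\alpha_n\langle f(z)-z,x_{n+1}-z\rangle.$$
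Lemma 2.5 yields $x_n\to z$, and hence $y_n\to z$. □

**Remark 4.2.** For finitely generated semigroups, Corollary 4.2 reaches the limit of Theorem 1.1 without (UARC). By Theorem 3.1, for fixed $p$ no method has a dimension-free residual guarantee of better order, even if (UARC) is assumed.

The lower bounds count evaluations of generators. They do not cover an oracle that returns $T_sx$ for arbitrary $s$ at unit cost. The constants $K$ and $K'$ obtained here are very large and have not been optimized. We have determined the dependence on $\eta$ for fixed $p$, and the dependence on $p$ for $\eta=0$ and the residual $\rho_2$. The joint dependence on $p$ and $\eta$ is not settled here.
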